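# Forecast lengths for robust nonstationary Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for discounted nonstationary Markov decision processes (MDPs) read a finite forecast of the problem data. Without mixing assumptions, their guarantees require a forecast much longer than the effective horizon $H=1/(1-\lambda)$. We determine which forecast lengths make the expected normalized loss vanish as $H\to\infty$. We consider finite-state, finite-action robust MDPs with bounded costs and compact rectangular uncertainty sets, whose data form a stationary ergodic sequence. Suppose that the data are independent across periods, and that the distributions within each uncertainty set share one support. Then a forecast of $O(\log H)$ periods suffices. If only one of these two conditions holds, $o(H)$ periods suffice. If neither is assumed, no constant multiple of $H$ suffices in general. The $O$ and $o$ terms depend on the law of the data, and each order is best possible for its class of laws. Our algorithms do not know the law, whereas our lower bounds apply even to policies that do.

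## 1 Introduction

A nonstationary Markov decision process (MDP) has costs and transition probabilities that change from period to period. Its data cannot be listed finitely, so algorithms obtain them from a forecast oracle [3, 4]. In a robust MDP, each transition law is only known to lie in an uncertainty set, from which an adversary chooses [9]. Sinha and Ghate [13] combined these features and gave a finitely implementable, convergent policy iteration algorithm.

Their algorithm evaluates policies on an $m$-period truncation. For costs in $[0,1]$ and discount factor $\lambda$, the truncation error in the normalized cost-to-go is at most $\lambda^m$ [13, Lemma 3.2]. This is small only when $m$ is much larger than $H=1/(1-\lambda)$. Distant forecasts are difficult to obtain, so it matters whether this much information is really needed.

Shorter forecasts are known to suffice when the system forgets its initial state [1, 8]. For instance, Zhang, Nakahira and Qu [16] obtain sublinear regret from logarithmic forecasts under a uniform overlap condition on multistep transition laws. Such conditions exclude models in which one decision can have permanent consequences. Long-run robust MDPs without these conditions are studied in [5] for time-invariant data, where no forecast is needed. Planning with a fixed depth of lookahead is studied in [11].

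We answer the question, with no mixing or communication assumption on the controlled system, when the data are generated by a stationary ergodic process. This covers seasonal and Markov-modulated data, as well as independent and identically distributed (i.i.d.) data. Each realization is a robust nonstationary MDP in the sense of [13]. We compare a decision-maker who sees $L(H)$ periods of data at a time with one who sees the entire future. We say that *supports are fixed* if all distributions within any one uncertainty set have the same support. Nominal MDPs have this property.

Our main result, Theorem 4.4, states that the expected normalized loss can be made to vanish for every law in a class if and only if $L$ satisfies the condition in this table.

| | Fixed supports | Arbitrary compact uncertainty sets |
|---|---|---|
| **I.i.d. data** | $L(H)/\log H\to\infty$ | $\liminf L(H)/H>0$ |
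| **Ergodic data** | $\liminf L(H)/H>0$ | $L(H)/H\to\infty$ |

For an individual law, $O(\log H)$ periods suffice in the upper left case, and $o(H)$ periods suffice in the two off-diagonal cases. The first column is unchanged if we restrict attention to nominal MDPs. Thus, in these terms, uncertainty about the sizes of transition probabilities requires no extra forecasting. Uncertainty about which transitions are possible can require exponentially more.

The key ideas are as follows. For i.i.d. data with arbitrary uncertainty sets, we use a compact semigroup of Bellman operators to cut time into independent blocks, each of which has little influence on the value. It follows that the unknown future can be replaced by periodic repetition of the forecast. For fixed supports, we show that it is nearly optimal to enter, and never leave, one of finitely many moving sets of states. With i.i.d. data, a window of length $\ell$ identifies these sets except with probability exponentially small in $\ell$.

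Several ingredients have precedents. Closing a truncated model with a steady-state continuation is a classical device [6]. The moving sets resemble the classes in the Ross–Varadarajan decomposition [12]. Limit theorems related to our Lemma 3.5 are known for uniformly topical maps [2] and max-plus matrices [10]. Our two robust counterexamples adapt a mechanism of Vigeral [15] and Ziliotto [17], in which two players move a state back and forth at small risks of absorption.

## 2 Problem setup and algorithms

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions. The data $\xi_n$ of period $n\ge1$ consist of costs $c_n(s,a,s')\in[0,1]$ and nonempty compact sets $\mathcal P^a_{n,s}$ of probability mass functions (pmfs) on $\mathcal S$. In state $X_n=s$, the decision-maker chooses $a$. Nature then chooses $p\in\mathcal P^a_{n,s}$, and $X_{n+1}$ is drawn from $p$. Nature's choices are otherwise unrestricted, which is the rectangularity assumption. We write $p\cdot z=\sum_{s'}p(s')z(s')$, and abbreviate $c_n(s,a,\cdot)$ to $c$ when its arguments are clear. All norms are maximum norms.

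For an integer $H\ge2$, let $\lambda=1-1/H$ and give the cost of period $n$ the weight $\omega_n=\lambda^{n-1}/H$. These weights sum to one. Define

$$
T^H_nz(s)=\min_{a}\max_{p\in\mathcal P^a_{n,s}}p\cdot\Big(\frac cH+\Big(1-\frac1H\Big)z\Big),
\qquad
F_nz(s)=\min_a\max_{p\in\mathcal P^a_{n,s}}p\cdot z .
$$

Both are monotone maps of $[0,1]^{\mathcal S}$ into itself. The first is a $\lambda$-contraction, the second is nonexpansive, and

$$\|T_n^Hz-F_nz\|\le 1/H. \tag{1}$$

The normalized optimal worst-case costs $u_n^H$ form the unique bounded solution of $u_n^H=T_n^Hu_{n+1}^H$ [9]. We denote the normalized worst-case costs of a policy $\pi$ by $u_n^\pi$.

Unless stated otherwise, $(\xi_n)$ is a stationary ergodic random sequence, where compact sets carry the Hausdorff metric. We call such data *ergodic*. Supports are *fixed* if all pmfs in $\mathcal P^a_{n,s}$ have a common support $\sigma_n(s,a)$. This support may vary with $n,s,a$, and no uniform lower bound on positive probabilities is assumed.

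A policy has *forecast length* $L$ if its action in period $n$ depends only on $\xi_1,\ldots,\xi_{n+L-1}$, the history of states and actions, and independent randomization. Nature knows all the data. The *loss* of the policy is

$$\mathbb E\max_{s}\big[u_1^\pi(s)-u_1^H(s)\big].$$

A function $L(H)$ is *sufficient* for a class of laws if every law in the class, with any finite $\mathcal S$ and $\mathcal A$, admits policies of forecast length $L(H)$ whose loss tends to zero as $H\to\infty$. The policies in this definition may depend on the law.

Our first algorithm uses the fixed point

$$z_n=T^h_nT^h_{n+1}\cdots T^h_{n+m-1}z_n. \tag{2}$$

This is the value, at effective horizon $h$, of the problem that repeats $\xi_n,\ldots,\xi_{n+m-1}$ forever. That problem is a robust stationary MDP with $m|\mathcal S|$ states, to which the policy iteration algorithm of [9] applies. As in [13], we take the solution of nature's inner problems as given.

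> **Algorithm 1. Repeating the forecast.** Inputs: $H$, $L$, $h$.
>
> Set $m=\lfloor L/2\rfloor$. In each period $n=1,1+m,1+2m,\ldots$:
>
> 1. Compute $z_{n+m}$ from (2).
> 2. Starting from this terminal vector, apply $T^H_{n+m-1},\ldots,T^H_n$.
> 3. Use the minimizing actions in periods $n,\ldots,n+m-1$.

Our second algorithm requires fixed supports. For $V\subseteq\mathcal S$, let

$$R_n(V)=\{s:\sigma_n(s,a)\subseteq V\text{ for some }a\}.$$

Given nonempty sets with $W_n=R_n(W_{n+1})$, call $(s,a)$ *$W$-admissible* in period $n$ if $\sigma_n(s,a)\subseteq W_{n+1}$. Let $T_n^{h,W}$ be $T_n^h$ restricted to these pairs. It maps functions on $W_{n+1}$ to functions on $W_n$.

Let $\Phi$ be a set of maps on the subsets of $\mathcal S$. A *synchronizing family* for $\Phi$ is a nonempty family of nonempty subsets that is mapped into itself by each member of $\Phi$, and on which some composition of members of $\Phi$ is constant. For the maps $R_n$, the family $\{\mathcal S\}$ is always synchronizing.

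> **Algorithm 2. Following a moving set.** Inputs: $H$, $L$.
>
> Set $\ell=\min\{\lfloor L/3\rfloor,\lfloor\sqrt H\rfloor\}$ and $h=\lfloor\sqrt\ell\rfloor$.
>
> 1. List the synchronizing families for $\{R_1,\ldots,R_\ell\}$.
> 2. For each family, whenever needed, let $W_n$ be the common image of its members under $R_n\cdots R_{n+\ell-1}$, and let $y^W_n=T_n^{h,W}\cdots T_{n+\ell-1}^{h,W}0$.
> 3. Set $\hat\gamma(W)=\max_{s\in W_1}y_1^W(s)$ and $\hat\varphi(s)=\min\{\hat\gamma(W):s\in W_{\ell+1}\}$.
> 4. In periods $1,\ldots,\ell$, use the minimizing actions in $F_1\cdots F_\ell\hat\varphi$.
> 5. Select a $W$ attaining $\hat\varphi(X_{\ell+1})$. In every period $n>\ell$, use a minimizing action in $T_n^{h,W}y^W_{n+1}$.
>
> If a required quantity is undefined, use arbitrary actions from then on.

Both algorithms have forecast length at most $L$. Neither uses the law of the data.

## 3 Convergence results

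Theorem 3.9 gives conditions under which the losses of the two algorithms vanish. We begin with a bound that holds for every data sequence.

**Lemma 3.1.** *Let $\Delta_n=\|z_n-u_n^H\|$. The policy $\pi$ of Algorithm 1 satisfies*

$$\|u_1^\pi-u_1^H\|\le2\sum_{i\ge1}\lambda^{im}\Delta_{1+im}.$$

*For ergodic data, its loss is therefore at most $2(H/m)\,\mathbb E\Delta_1$.*

*Proof.* Let $D_i=\|u^\pi_{1+im}-u^H_{1+im}\|$. Over one block, the evaluation operator of $\pi$ and the Bellman operator are $\lambda^m$-contractions that agree at the chosen terminal vector. Hence $D_i\le\lambda^m(D_{i+1}+2\Delta_{1+(i+1)m})$. Iterate this inequality. The last claim follows from stationarity and $\lambda^{-m}-1\ge m/H$. □

The next lemma shows that, with independent data, an arbitrarily small fraction of the effective horizon asymptotically determines the value.

**Lemma 3.2.** *Suppose the data are i.i.d. and $m=m(H)$ satisfies $\liminf m/H>0$. Then*

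$$\mathbb E\big\|u_1^H-\mathbb E[u_1^H\mid\xi_1,\ldots,\xi_m]\big\|\to0 .$$

*Proof.* The nonexpansive maps of $[0,1]^{\mathcal S}$ into itself form a compact semigroup under composition, with the uniform metric $d$. It satisfies

$$d(AB,A'B')\le d(A,A')+d(B,B').$$

Let $\Sigma$ be the closed subsemigroup generated by the support of the law of $F_1$. Every compact topological semigroup contains an idempotent $e$ for which $e\Sigma e$ is a group with identity $e$ [7, Chapters 1–2]. Fix such an $e$, and fix $0<\delta<\min\{1/2,\liminf m/H\}$. Define the relatively open set

$$O=\{A\in\Sigma:d(eA,e)<\delta,\ d(Ae,A)<\delta\}.$$

For $A\in\Sigma$, let $b$ be the inverse of $eAe$ in $e\Sigma e$. Then $eAb=e$ and $Abe=Ab$, so $Ab\in O$. By the definition of $\Sigma$, there is a $t$ such that $A'F_1\cdots F_t\in O$ with probability bounded away from zero for all $A'$ in a neighborhood of $A$. Finitely many such neighborhoods cover $\Sigma$. Thus the time for $AF_1F_2\cdots$ to enter $O$ has a geometric tail, uniformly in $A$. This tail bound does not involve $H$.

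Cut the data into consecutive blocks. End a block at the first time that its length is at least $\delta H$ and the product of its operators $F_n$ lies in $O$. The blocks are i.i.d. For block $i$, let $\tau_i$ be its length, $A_i$ its product of the $F_n$, and $B_i$ its product of the $T_n^H$. By (1), $d(A_i,B_i)\le\tau_i/H$. By the tail bound, $\mathbb E(\tau_i/H)^2\le4\delta^2$ for large $H$. Since $A_{i-1},A_i\in O$,

$$d(A_{i-1}A_i,A_{i-1}e)\le d(A_{i-1},A_{i-1}e)+d(eA_i,e)\le2\delta .$$

Replace block $i\ge2$ by an independent copy, marked with a prime. Then

$$d(B_{i-1}B_i,B_{i-1}B_i')\le4\delta+(2\tau_{i-1}+\tau_i+\tau_i')/H,$$

and the right side has $L^2$ norm at most $12\delta$. Moreover, $u_1^H=\lim_kB_1\cdots B_k0$, and each $B_i$ is an $\exp(-\delta)$-contraction. The replacement therefore changes $u_1^H(s)$ by at most $12\delta\exp(-\delta(i-2))$ in $L^2$.

The Efron–Stein inequality [14] bounds the variance of a function of independent variables by half the sum of the mean squared changes under such replacements. It extends to countably many variables by martingale convergence. Applying it conditionally on the first block gives

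$$\mathbb E\operatorname{Var}\big(u_1^H(s)\mid\text{block }1\big)\le\frac{72\delta^2}{1-\exp(-2\delta)}\le72\delta .$$

The variable $\mathbb E[u_1^H(s)\mid\text{block }1]\mathbf 1\{\tau_1\le m\}$ is a function of $\xi_1,\ldots,\xi_m$, and $\mathbb P(\tau_1>m)\to0$. Hence

$$\limsup_H\mathbb E\operatorname{Var}\big(u_1^H(s)\mid\xi_1,\ldots,\xi_m\big)\le72\delta.$$

Let $\delta\to0$ and sum over $s$. □

The conditional expectation in Lemma 3.2 depends on the law. Repeating the forecast removes this dependence.

**Lemma 3.3.** *Under the assumptions of Lemma 3.2, the fixed point (2) with $h=H$ satisfies $\mathbb E\|z_1-u_1^H\|\to0$.*

*Proof.* Write $Y\approx Y'$ if $\mathbb E\|Y-Y'\|\to0$. Let $k=\lfloor m/2\rfloor$, $A=T_1^H\cdots T_k^H$, and $B=T_{k+1}^H\cdots T_m^H$.

Suppose $Y$ has the law of $u_1^H$ and is independent of $\xi_1,\ldots,\xi_k$. Lemma 3.2 gives $AY\approx\mathbb E[u_1^H\mid\xi_1,\ldots,\xi_k]$. Thus $AY\approx AY'$ for any two such vectors. The same holds for $B$ and its data.

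Take $U=u_{m+1}^H$. The vectors $U$, $AU$ and $BU$ all have the law of $u_1^H$. Both $U$ and $BU$ are independent of the data of $A$, and both $U$ and $AU$ are independent of the data of $B$. Therefore $ABU\approx AU$ and $BAU\approx BU$. By nonexpansiveness,

$$AB(AU)\approx ABU\approx AU.$$

The contraction factor $\lambda^m$ of $AB$ is bounded away from one. Its fixed point consequently satisfies $z_1\approx AU\approx ABU=u_1^H$. □

**In Lemmas 3.4–3.8, the data are ergodic and supports are fixed.** Relations between random quantities hold almost surely.

Call a sequence *covariant* if its $n$th term is a fixed measurable function of $(\xi_n,\xi_{n+1},\ldots)$. A bounded real covariant sequence that is monotone in $n$ is a nonrandom constant. Indeed, its terms have equal means, so they are equal, and ergodicity applies.

A family of sets $\Gamma_n\subseteq\mathcal S\times\mathcal A$ is *closed* if $\sigma_n(s,a)\subseteq\mathcal S^\Gamma_{n+1}$ for every $(s,a)\in\Gamma_n$. Here $\mathcal S^\Gamma_n$ is the set of states appearing in $\Gamma_n$. A *submodel* is a closed covariant family of nonempty sets. A superscript $\Gamma$ on an operator or value indicates that the decision-maker is restricted to $\Gamma$. Restriction can only increase values.

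Let $f_n:\mathcal S_n^\Gamma\to[0,1]$ be covariant. Call $(s,a)\in\Gamma_n$ *level* if $f_{n+1}$ equals $f_n(s)$ throughout $\sigma_n(s,a)$. Let $\Lambda(f)$ consist of the level pairs from which the decision-maker can continue with level pairs forever, whatever transitions occur. This is the largest closed family of level pairs, and it is covariant.

The set of values of $f_n$ on the states of $\Lambda(f)$ can only grow with $n$, and it has at most $|\mathcal S|$ elements. Its size is therefore constant, so the set is shift-invariant and hence nonrandom. It may be empty. For each value $\alpha$ in it, the pairs of $\Lambda(f)$ with $f_n(s)=\alpha$ form a submodel $\Lambda^\alpha(f)$.

The next lemma says that a lower bound on long-run costs need only be checked on $\Lambda(f)$.

**Lemma 3.4.** *Let $\Gamma$ and $f$ be as above, with $f_n\le F_n^\Gamma f_{n+1}$. Suppose $f_n\le\limsup_hu_n^{h,\Lambda(f)}$ on the states of $\Lambda(f)$. Then $f_n\le\liminf_Hu_n^{H,\Gamma}$ on all of $\mathcal S_n^\Gamma$.*

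*Proof.* For integers $h\ge2$ and $M\ge0$, let $v^{h,M}$ be the normalized value in $\Gamma$ at effective horizon $h$ after adding $M$ to the cost of every nonlevel pair. Let $\bar v$ be its increasing limit as $M\to\infty$.

Suppose $\bar v_n(s)<\infty$, and choose an action $a$ that attains the Bellman minimum for infinitely many $M$. Then $(s,a)$ is level, $\bar v_{n+1}$ is finite on $\sigma_n(s,a)$, and

$$\bar v_n(s)\ge\max_{p\in\mathcal P^a_{n,s}}p\cdot\big(c/h+(1-1/h)\bar v_{n+1}\big).$$

These chosen pairs form a closed family, so they belong to $\Lambda(f)$. Iterating the inequality gives $\bar v\ge u^{h,\Lambda(f)}$ wherever $\bar v$ is finite. The hypothesis thus implies $\sup_{h,M}v^{h,M}\ge f$ at every state of $\Gamma$.

Fix $b>0$ and define

$$w_n(s)=\max_{2\le h\le k,\ 0\le M\le k}h\big(v_n^{h,M}(s)-f_n(s)+b\big)^+ .$$

Choose $k$ so large that $\mathbb P(\min_sw_1(s)=0)\le b$. There is a constant $K$ with $0\le w\le K-1$. We now choose a response $p$ for nature at each $(s,a)\in\Gamma_n$.

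*Level pairs.* If $w_n(s)=0$, choose any $p$. Otherwise let $(h,M)$ attain $w_n(s)$. Bellman's equation provides a $p$ with

$$hv_n^{h,M}(s)\le p\cdot\big(c+(h-1)v_{n+1}^{h,M}\big).$$

Subtract $h(f_n(s)-b)$ from both sides. Since the pair is level, we obtain

$$w_n(s)\le p\cdot c-f_n(s)+b+p\cdot w_{n+1}. \tag{3}$$

*Nonlevel pairs.* Choose $p$ to maximize $p\cdot f_{n+1}^2$ subject to $p\cdot f_{n+1}\ge f_n(s)$. This is feasible because $f_n\le F_n^\Gamma f_{n+1}$. The resulting *margin* is

$$p\cdot f_{n+1}^2-f_n(s)^2\ \ge\ p\cdot\big(f_{n+1}-f_n(s)\big)^2>0.$$

Strict positivity holds because $p$ charges every state in $\sigma_n(s,a)$.

Choose $\eta>0$ so that the probability of some margin in period 1 being below $\eta$ is at most $b/K$. Put

$$\psi_n=w_n+\frac K\eta f_n^2,\qquad
\epsilon_n=\mathbf 1\{\min_sw_n(s)=0\}+K\,\mathbf 1\{\text{some margin in period }n\text{ is below }\eta\}.$$

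Then $\mathbb E\epsilon_n\le2b$. At every pair, nature's response satisfies $p\cdot f_{n+1}\ge f_n(s)$ and

$$p\cdot c\ge f_n(s)-b-\epsilon_n+\psi_n(s)-p\cdot\psi_{n+1}. \tag{4}$$

For a level pair with $w_n(s)>0$, this is (3). In every other case, the right side of (4) is nonpositive.

Fix the data and any policy in $\Gamma$. Under these responses, $f_n(X_n)$ is a submartingale. Multiply (4) by $\omega_n$, take expectations over the play, and sum by parts. This yields

$$u_1^{H,\Gamma}(s)\ge f_1(s)-b-\sum_n\omega_n\epsilon_n-\frac{K+K/\eta}{H}.$$

The ergodic theorem gives $\sum_n\omega_n\epsilon_n\to\mathbb E\epsilon_1$. Thus $\liminf_Hu_1^{H,\Gamma}\ge f_1-3b$. Let $b\to0$ and use stationarity. □

We apply Lemma 3.4 three times. The first application gives limiting values.

**Lemma 3.5.** *For every submodel $\Gamma$, the limit $g_n^\Gamma=\lim_Hu_n^{H,\Gamma}$ exists and satisfies $g_n^\Gamma=F_n^\Gamma g_{n+1}^\Gamma$. The numbers*

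$$\beta(\Gamma)=\min_sg_n^\Gamma(s),\qquad\gamma(\Gamma)=\max_sg_n^\Gamma(s)$$

*are nonrandom and independent of $n$.*

*Proof.* Let $f=\limsup_Hu^{H,\Gamma}$. By (1), monotonicity and continuity, $f_n\le F_n^\Gamma f_{n+1}$. Since $u^{h,\Lambda(f)}\ge u^{h,\Gamma}$, Lemma 3.4 gives convergence. The equation follows from (1). It implies that $\min_sg_n^\Gamma(s)$ and $\max_sg_n^\Gamma(s)$ are monotone in $n$, and hence constant. □

A *corridor* of $\Gamma$ is a covariant sequence of nonempty sets satisfying

$$W_n=\{s:\sigma_n(s,a)\subseteq W_{n+1}\text{ for some }a\text{ with }(s,a)\in\Gamma_n\}.$$

Its $W$-admissible pairs in $\Gamma$ form a submodel $\Gamma[W]$. Two corridors that agree in period $n+1$ also agree in period $n$. The indicator of agreement is therefore constant. Distinct corridors thus differ in every period, so $\Gamma$ has at most $2^{|\mathcal S|}$ corridors. This finiteness drives the second application.

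**Lemma 3.6.** *Every submodel $\Gamma$ contains a submodel $\Gamma'$ with $\gamma(\Gamma')=\beta(\Gamma)$.*

*Proof.* Write $\beta=\beta(\Gamma)$. Choose a corridor $W$ that is minimal under inclusion subject to $\beta(\Gamma[W])=\beta$. One exists because $\mathcal S^\Gamma$ is such a corridor. Set $\Gamma'=\Gamma[W]$ and $g'=g^{\Gamma'}$, and let

$$V_n=\{s\in W_n:g'_n(s)=\beta\}.$$

By Lemma 3.5, $s\in V_n$ exactly when some $W$-admissible action in $\Gamma$ has support within $V_{n+1}$. Every pair of $\Gamma$ with such a support is $W$-admissible. Hence $V$ is a corridor of $\Gamma$. It remains to show that $V=W$.

Otherwise, minimality gives $\beta(\Gamma[V])>\beta$. Form $\Lambda=\Lambda(g')$ within $\Gamma'$. Let $\beta'>\beta$ be the smallest among $\beta(\Gamma[V])$ and the values other than $\beta$ taken by $g'$ on $\Lambda$. The function $f=(g'+\beta')/2$ satisfies $f_n=F_n^{\Gamma'}f_{n+1}$ and has the same level pairs as $g'$.

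On $\Lambda^\beta(g')=\Gamma[V]$, we have $g^\Lambda\ge\beta'\ge f$. On the rest of $\Lambda$, we have $g^\Lambda\ge g'\ge f$. Lemma 3.4 gives $g'\ge f$ everywhere. Thus $g'\ge\beta'$, contradicting $\min_sg'_n(s)=\beta$. □

Write $g$ for the limiting value of the full model. For a corridor $W$ of the full model, write $u^{h,W}$, $g^W$ and $\gamma(W)$ for the quantities of its submodel. Define

$$\varphi_n(s)=\min\{\gamma(W):W\text{ is a corridor of the full model and }s\in W_n\}.$$

The third application shows that committing to a corridor costs nothing in the limit.

**Lemma 3.7.** *The limit $f_n=\lim_tF_n\cdots F_t\varphi_{t+1}$ exists and satisfies $f_n\le g_n$.*

*Proof.* The decision-maker can remain in any corridor containing the current state. Hence $F_n\varphi_{n+1}\le\varphi_n$. The sequence in the statement therefore decreases, and its limit satisfies $f_n=F_nf_{n+1}$ and $f_n\le\varphi_n$. By Lemma 3.4, it suffices to show $\beta(\Lambda^\alpha(f))\ge\alpha$ for each value $\alpha$ of $f$ on $\Lambda(f)$.

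Suppose this fails. Lemma 3.6 gives $\Gamma'\subseteq\Lambda^\alpha(f)$ with $\gamma(\Gamma')<\alpha$. The sets $R_n\cdots R_{t-1}(\mathcal S_t^{\Gamma'})$ increase with $t$, so they stabilize at a set $W_n$. The sequence $W$ is a corridor of the full model, and every pair of $\Gamma'$ is $W$-admissible.

For large $t$, admissible actions lead surely from $W_n$ to $\mathcal S_t^{\Gamma'}$. Thus

$$u_n^{H,W}\le(t-n)/H+\max_su_t^{H,\Gamma'}(s),$$

which gives $\gamma(W)\le\gamma(\Gamma')$. On the states of $\Gamma'$ we now have $\alpha=f_n\le\varphi_n\le\gamma(W)<\alpha$, a contradiction. □

A corridor may depend on the whole future. With independent data, a short forecast almost always identifies it.

**Lemma 3.8.** *Suppose also that the data are i.i.d. Let $\Phi$ be the finite set of values taken by $R_1$ with positive probability. Every synchronizing family $\mathcal V$ for $\Phi$ determines a corridor $W$ of the full model, and every such corridor arises in this way. There are constants $C,\theta>0$ such that*

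$$\mathbb P\big(R_n\cdots R_{n+\ell-1}(V)=W_n\text{ for all }V\in\mathcal V\big)\ge1-Ce^{-\theta\ell}.$$

*Proof.* Fix a word in $\Phi$ whose composition is constant on $\mathcal V$. Any longer word containing it is also constant on $\mathcal V$. By independence, the probability that a window of length $\ell$ avoids this word decays exponentially. Define $W_n$ as the eventual common image of $\mathcal V$ under $R_n\cdots R_t$. This is a corridor with the stated property.

Conversely, let $W$ be a corridor, let $\nu$ be the law of $W_1$, and let $\mathcal V$ be its support. Since $W_2$ is independent of $R_1$, each map in $\Phi$ preserves $\mathcal V$. Independence also gives

$$\mathbb P(W_1=V\mid\xi_1,\ldots,\xi_t)=\nu\{V':R_1\cdots R_t(V')=V\}.$$

The left side tends to $\mathbf 1\{W_1=V\}$ by martingale convergence. Each of the finitely many members of $\mathcal V$ has positive mass. Hence $R_1\cdots R_t$ is eventually constant on $\mathcal V$, with value $W_1$. □

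**Theorem 3.9 (Sufficient Forecasts).** *The loss tends to zero as $H\to\infty$ in each of the following cases.*

1. *The data are i.i.d. with fixed supports, Algorithm 2 is used, and $L(H)\ge C_0\log H$ for a suitable constant $C_0$ depending on the law.*
2. *The data are i.i.d., Algorithm 1 is used with $h=H$, and $\liminf L(H)/H>0$.*
3. *The data are ergodic with fixed supports, Algorithm 1 is used with $h=\lceil\sqrt H\rceil$, and $\liminf L(H)/H>0$.*
4. *The data are ergodic, Algorithm 1 is used with $h=H$, and $L(H)/H\to\infty$.*

*In cases 2 and 3, the conclusion also holds for some $L(H)=o(H)$ depending on the law.*

*Proof.* Case 4 follows from Lemma 3.1 and $\Delta_1\le1$. Case 2 follows from Lemmas 3.1 and 3.3. In case 3,

$$\Delta_1\le(1-1/h)^m+\|u_1^h-u_1^H\|.$$

Lemma 3.5 and bounded convergence give $\mathbb E\Delta_1\to0$, and Lemma 3.1 applies.

For the last assertion, choose increasing $H_k$ such that forecast length $\lceil H/k\rceil$ gives loss at most $1/k$ whenever $H\ge H_k$. Use that length for $H_k\le H<H_{k+1}$.

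We turn to case 1. With probability tending to one, $\{R_1,\ldots,R_\ell\}=\Phi$. For large $C_0$, Lemma 3.8 and a union bound show that, with probability tending to one, Step 2 identifies every corridor correctly in all periods up to $2H^2$. On this event, Algorithm 2 agrees for $H^2$ periods with an ideal version that is given the true corridors. Later periods have total weight $\lambda^{H^2}\to0$. It therefore suffices to analyze the ideal version $\pi$.

Let $\delta=(1-1/h)^\ell\le e^{-h}$ and $\epsilon_n=\max_W\|u_n^{h,W}-g_n^W\|$. There are finitely many corridors, so $\mathbb E\epsilon_n=\mathbb E\epsilon_1\to0$. Truncation gives

$$0\le u_n^{h,W}-y_n^W\le\delta,\qquad|\hat\gamma(W)-\gamma(W)|\le\epsilon_1+\delta.$$

Fix the data, an initial state $s_1$, and any strategy for nature. By Step 4, the corridor selected in Step 5 has expected $\gamma(W)$ at most

$$F_1\cdots F_\ell\varphi_{\ell+1}(s_1)+2(\epsilon_1+\delta).$$

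In a period $n>\ell$ and state $s$, every response $p$ to the chosen action satisfies

$$p\cdot\big(c/h+(1-1/h)u_{n+1}^{h,W}\big)\le u_n^{h,W}(s)+\delta.$$

Rearranging and using $u_{n+1}^{h,W}\le\gamma(W)+\epsilon_{n+1}$, we obtain

$$p\cdot c\le h\big(u_n^{h,W}(s)-p\cdot u_{n+1}^{h,W}\big)+\gamma(W)+\epsilon_{n+1}+h\delta.$$

Take expectations over the play and sum with weights $\omega_n$. Summation by parts bounds the contribution of the first term by $h/H$. The first $\ell$ periods cost at most $\ell/H$. Consequently,

$$u_1^\pi\le F_1\cdots F_\ell\varphi_{\ell+1}+2\epsilon_1+\sum_n\omega_n\epsilon_{n+1}+(h+2)\delta+\frac{\ell+h}{H}.$$

The first term decreases to a limit at most $g_1$ by Lemma 3.7. The remaining terms tend to zero in expectation. Since $u_1^H\to g_1$, bounded convergence shows that the loss vanishes. □

Case 3 also has a consequence for deterministic data, on average over the starting period. Recall that a Banach limit is a positive, normalized, shift-invariant linear functional on bounded sequences.

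**Corollary 3.10.** *Fix any data sequence with fixed supports whose positive transition probabilities are all at least some $p_0>0$. Run Algorithm 1 as in case 3 from period $n$, and let $E_n(H)$ be its largest excess normalized cost over initial states. Then $\operatorname{LIM}_nE_n(H)\to0$ as $H\to\infty$, for every Banach limit $\operatorname{LIM}$.*

*Proof.* The single-period data with these properties form a compact metric space $\Xi$. On continuous functions $G$ on $\Xi^{\mathbb N}$, the functional $G\mapsto\operatorname{LIM}_nG(\xi_n,\xi_{n+1},\ldots)$ defines a stationary law. The quantity $\Delta_1$ is continuous on $\Xi^{\mathbb N}$. Lemma 3.1 therefore gives $\operatorname{LIM}_nE_n(H)\le2(H/m)\mathbb E\Delta_1$ under this law. The proof of case 3 applies to each ergodic component, so $\mathbb E\Delta_1\to0$. □

## 4 Lower bounds

We now show that Theorem 3.9 is sharp. In all examples, the cost depends only on the current state. The first example is nominal.

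**Lemma 4.1.** *If $\liminf L(H)/\log H<\infty$, then $L$ is insufficient for nominal MDPs with i.i.d. data. If $\liminf L(H)/H=0$, then $L$ is insufficient for nominal MDPs with ergodic data.*

*Proof.* There are two states $1,2$ of cost zero, and an absorbing state *lost* of cost one. In a quiet period, nothing moves. In a *strike on $i$*, state $i$ moves to *lost*, while from state $3-i$ the decision-maker chooses either $1$ or $2$. Strike times form a stationary aperiodic renewal process with a gap $G$ of finite mean. Targets are independent fair choices. These data are ergodic.

With a complete forecast, the cost is zero from the state spared by the first strike. Start a policy with forecast length $L$ there, and condition on the strike times. Whenever a gap exceeds $L$, the state chosen at its beginning is independent of the target at its end. The probability of surviving $k$ such gaps is thus at most $2^{-k}$.

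Suppose that, along a subsequence,

$$H\,\mathbb P(G>L(H))\to\infty. \tag{5}$$

Fix $\epsilon>0$. By the law of large numbers, the first $\lfloor\epsilon H/(2\mathbb EG)\rfloor$ gaps end before period $\epsilon H$ with probability tending to one. By (5), the number of them exceeding $L(H)$ tends to infinity in probability. The loss is therefore at least $e^{-\epsilon}-o(1)$ along the subsequence.

If $L(H)\le C\log H$ along a subsequence, take $\mathbb P(G>t)=e^{-t/(2C)}$ for integers $t\ge0$. This geometric gap makes the data i.i.d., and (5) holds.

If $\liminf L(H)/H=0$, choose $H_j$ with $(L(H_j)+1)/H_j\le8^{-j}$. For each $j\ge1$, place mass $4^j/H_j$ on the gap $L(H_j)+1$. Place the remaining mass on $1$. Then $\mathbb EG\le2$, and (5) holds. □

Under independence, long gaps between all strikes are exponentially rare. To obtain a larger lower bound, we let nature decline the frequent strikes and wait for rare ones. This requires uncertainty about supports.

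**Lemma 4.2.** *If $\liminf L(H)/H=0$, then $L$ is insufficient for robust MDPs with i.i.d. data.*

*Proof.* The two *up* states $1,2$ have cost zero, and the state *down* has cost one. The absorbing states *won* and *lost* have costs zero and one. Put

$$x_j=2^{-(2j)^2},\qquad y_j=2^{-(2j+1)^2},\qquad N_j=(x_jy_j)^{-1/2}.$$

Then $x_j/y_{j-1}$, $y_j/x_j$, $y_jN_j$ and $1/(x_jN_j)$ all tend to zero. A period is quiet or has one of the following types, for some $j\ge1$. The state is unchanged unless a listed move is made.

- **A $j$-repair.** From *down*, the decision-maker may move to either up state. With probability $x_j$, the move ends in *lost* instead.
- **A $j$-strike on $i$.** From $i$, nature may move to *down*. With probability $y_j$, the move ends in *won* instead. From $3-i$, the decision-maker may switch to $i$. With probability $y_j$, the switch ends in *lost* instead.

Each uncertainty set has at most two points. Taking convex hulls would not change any worst-case cost.

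Types are i.i.d. A $j$-repair has probability $q_j$. A $j$-strike has probability $r_j$, with a fair target. Set $H_0=2$, $q_j=H_{j-1}^{-3}$ and $r_j=N_j/H_j$, where $H_j\ge2H_{j-1}$ is chosen so that

$$r_j\le q_j,\qquad r_jL(H_j)\le1/j,\qquad H_j^{-1/2}\le y_j.$$

Require also that, with probability at least $1-1/j$, every interval of $\lfloor\sqrt{H_j}\rfloor$ periods starting by $H_j^2$ contains a $j$-repair. All these conditions can be met because $\liminf L(H)/H=0$. The probabilities sum to less than one, and the remaining periods are quiet.

Take $H=H_j$ and $L=L(H_j)\le H$, and start in *down*. With probability $1-O(1/H)$, no type of index above $j$ occurs in the first $2H^2$ periods. We will use a simple observation: if every move of some kind causes absorption with probability at least $x$, then the expected number of such moves is at most $1/x$.

*With a complete forecast, the expected cost tends to zero.* Use only $j$-repairs, and enter the state spared by the next $j$-strike. At each $j$-strike, switch if necessary to avoid the following one. These switches contribute expected cost at most $y_jr_jH=y_jN_j$.

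On the two high-probability events above, every move by nature in the first $H^2$ periods has absorption probability at least $y_{j-1}$. The expected number of visits to *down* is then at most $1+1/y_{j-1}$. Each visit costs at most $H^{-1/2}\le x_j$ in waiting and $x_j$ in risk. Hence

$$\mathbb E u_1^H(\textit{down})\le2x_j(1+1/y_{j-1})+y_jN_j+o(1)\to0. \tag{6}$$

*With forecast length $L$, the expected cost tends to one.* Let nature move whenever a $j$-strike permits it, and never otherwise. Replace all types of index above $j$ by quiet periods. This changes the expected cost by $o(1)$.

Call a move *costly* if it is a repair, or a switch at a strike of index below $j$. Each has absorption probability at least $x_j$, so their expected number is at most $1/x_j$. Nature makes no more moves than there are repairs. Its expected number of moves is thus at most $1/x_j$, and $\mathbb P(\textit{won})\le y_j/x_j$.

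Let $J_n$ be the event that $X_n$ is up, periods $n,\ldots,n+L-1$ contain no $j$-strike, and period $n+L$ is a $j$-strike on $X_n$. The type of period $n+L$ is independent of $X_n$ and the earlier data. Therefore

$$\mathbb P(J_n)\ge\frac{r_j}2\big(\mathbb P(X_n\text{ is up})-Lr_j\big).$$

On $J_n$, the interval $[n,n+L]$ contains a costly move or a move by nature. These intervals are disjoint for distinct $n$ at which $J_n$ occurs. Hence $\sum_n\mathbb P(J_n)\le2/x_j$, and

$$\sum_n\omega_n\mathbb P(X_n\text{ is up})\le Lr_j+\frac4{x_jN_j}\to0 .$$

The expected cost tends to one, uniformly over policies with forecast length $L$. Together with (6), this proves the lemma. □

Dependent data can switch nature's opportunities on and off on the time scale $H$ itself.

**Lemma 4.3.** *If $\liminf L(H)/H<\infty$, then $L$ is insufficient for robust MDPs with ergodic data.*

*Proof.* Choose a positive integer $\kappa$ with $L(H)\le\kappa H$ for infinitely many $H$. Define $\alpha$ by $3\alpha=e^{-\kappa-1}-e^{-\kappa-2}$. Choose an integer $K>\kappa+2$ with $e^{-K}\le\alpha$.

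Modify the preceding example to have a single up state and no switching. Add an initial state of cost zero with two actions. The first leads to *down*. The second is a lottery leading to *lost* with probability $2\alpha$, and to *won* otherwise.

Draw preliminary types independently with $q_j=r_j=H_{j-1}^{-3}$, where $H_0=2$. Choose $H_j\ge2H_{j-1}$ with $L(H_j)\le\kappa H_j$ and $H_j^{-1/2}\le y_j$. Take it so large that, with probability at least $1-1/j$, every interval of $\lfloor\sqrt{H_j}\rfloor$ periods starting by $H_j^2$ contains a $j$-repair and a preliminary $j$-strike.

For each $j$, run an independent stationary on–off Markov chain that changes state with probability $1/H_j$ per period. Replace a $j$-strike by a quiet period whenever chain $j$ is off. The data are a factor of a product of mixing processes, so they are ergodic.

Take $H=H_j$ and consider two disjoint events:

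- $J_0$: chain $j$ is off throughout $[1,KH]$.
- $J_1$: chain $j$ is off throughout $[1,\kappa H]$ and on throughout $I=[(\kappa+1)H,(\kappa+2)H]$.

Their probabilities tend to the positive limits $e^{-K}/2$ and $e^{-\kappa-1}(1-e^{-2})/4$. Discard the event, of vanishing probability, on which the interval property fails or an index above $j$ occurs by period $H^2$.

On $J_0$, use only $j$-repairs. The argument for (6), applied up to period $KH$, gives

$$u_2^H(\textit{down})\le e^{-K}+o(1)\le\alpha+o(1).$$

On $J_1$, let nature move whenever a $j$-strike permits it. Up to the end of $I$, the expected number of repairs is at most $1/x_j$. The probability of reaching *won* by then is at most $y_j/x_j$. Each stay in the up state meets $I$ in at most $\sqrt H$ periods. Since the total weight of $I$ tends to $3\alpha$,

$$u_2^H(\textit{down})\ge3\alpha-\frac{y_j+H^{-1/2}}{x_j}-o(1)=3\alpha-o(1).$$

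Thus choosing the lottery loses at least $\alpha-o(1)$ on $J_0$, and choosing *down* loses at least $\alpha-o(1)$ on $J_1$. The first $\kappa H$ periods of data have the same conditional law under both events. A policy with forecast length $L(H)$ therefore chooses the lottery with the same conditional probability under both. Its loss is at least

$$\alpha\min\{\mathbb P(J_0),\mathbb P(J_1)\}-o(1),$$

which is bounded away from zero. □

Combining the two sections gives the classification announced in Section 1.

**Theorem 4.4 (Forecast Lengths).** *Consider finite-state, finite-action robust nonstationary MDPs with costs in $[0,1]$ and compact rectangular uncertainty sets. A function $L(H)$ is sufficient for the class of*

1. *i.i.d. laws with fixed supports if and only if $L(H)/\log H\to\infty$;*
2. *all i.i.d. laws if and only if $\liminf L(H)/H>0$;*
3. *ergodic laws with fixed supports if and only if $\liminf L(H)/H>0$;*
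4. *all ergodic laws if and only if $L(H)/H\to\infty$.*

*Statements 1 and 3 remain true for the subclasses of nominal MDPs. Whenever $L$ is sufficient, vanishing loss is achieved by an algorithm that depends on the class but not on the law.*

*Proof.* Sufficiency is Theorem 3.9. Necessity in statements 1 and 3 is Lemma 4.1, whose examples are nominal. Necessity in statements 2 and 4 is given by Lemmas 4.2 and 4.3. □

These results concern expected normalized loss as $\lambda\to1$. They do not certify exact optimality of an action, and we have not given rates at which the loss vanishes. Algorithm 2 performs a finite computation in each period, but its enumeration of families of sets is at least exponential in $|\mathcal S|$. We leave open whether logarithmic forecasts can be combined with computation polynomial in the number of states.

## References

[1] J M Alden and R L Smith. Rolling horizon procedures in nonhomogeneous Markov decision processes. *Operations Research*, 40:S183–S194, 1992.

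[2] T Bousch and J Mairesse. Finite-range topical functions and uniformly topical functions. *Dynamical Systems*, 21(1):73–114, 2006.

[3] T Cheevaprawatdomrong, I E Schochetman, R L Smith, and A Garcia. Solution and forecast horizons for infinite-horizon nonhomogeneous Markov decision processes. *Mathematics of Operations Research*, 32(1):51–72, 2007.

[4] A Ghate and R L Smith. A linear programming approach to nonstationary infinite-horizon Markov decision processes. *Operations Research*, 61(2):413–425, 2013.

[5] J Grand-Clément, M Petrik, and N Vieille. Beyond discounted returns: Robust Markov decision processes with average and Blackwell optimality. arXiv:2312.03618, 2023.

[6] R C Grinold. Model building techniques for the correction of end effects in multistage convex programs. *Operations Research*, 31(3):407–431, 1983.

[7] N Hindman and D Strauss. *Algebra in the Stone–Čech Compactification*. De Gruyter, Berlin, second edition, 2012.

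[8] W J Hopp, J C Bean, and R L Smith. A new optimality criterion for nonhomogeneous Markov decision processes. *Operations Research*, 35:875–883, 1987.

[9] G N Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2):257–280, 2005.

[10] G Merlet. Cycle time of stochastic max-plus linear systems. *Electronic Journal of Probability*, 13:322–340, 2008.

[11] C Pla, H Richard, M Abeille, and V Perchet. Near-optimal reinforcement learning with multi-step transition lookahead. arXiv:2609.11807, 2026.

[12] K W Ross and R Varadarajan. Multichain Markov decision processes with a sample path constraint: A decomposition approach. *Mathematics of Operations Research*, 16(1):195–207, 1991.

[13] S Sinha and A Ghate. Policy iteration for robust nonstationary Markov decision processes. *Optimization Letters*, 10:1613–1628, 2016.

[14] J M Steele. An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics*, 14(2):753–758, 1986.

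[15] G Vigeral. A zero-sum stochastic game with compact action sets and no asymptotic value. *Dynamic Games and Applications*, 3(2):172–186, 2013.

[16] Z Zhang, Y Nakahira, and G Qu. Predictive control and regret analysis of non-stationary MDP with look-ahead information. *Transactions on Machine Learning Research*, 2025.

[17] B Ziliotto. Zero-sum repeated games: Counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim $v_n$. *Annals of Probability*, 44(2):1107–1133, 2016.
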